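# REMOVING AN UNKNOWN TREND FROM DATA WITH VARIANCE CHANGE-POINTS: A DISCONTINUOUS PHASE BOUNDARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines when an unknown trend can be removed so completely that every variance change-point procedure behaves as if the mean were known. We observe $n$ independent Gaussian variables with an $s$-Hölder mean, $0<s\le1$. Their variances lie in a known compact subinterval of $(0,\infty)$ and change at most $n^\gamma$ times, at unknown places. The goal is to turn the data into a vector with the joint law of the errors, up to $o(1)$ in total variation. The critical exponent is $\gamma^*=\max\{0,2-1/(2s)\}$ for $s<3/8$ and $\gamma^*=4s/(2s+1)$ for $s>3/8$. Below it, explicit algorithms succeed. Above it, the worst-case error of every method tends to one. The boundary jumps from $2/3$ to $6/7$ at $s=3/8$, and for $s>1/2$ the variance may change at every observation. Below the boundary, we also characterize when one additional interior mean jump can be removed. The only obstruction is a jump of order one at bounded distance from a variance change of order one.

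## 1 INTRODUCTION

Most of the theory of variance change-points is developed for a known or constant mean. This includes cumulative sums of squares (Inclán & Tiao, 1994), likelihood criteria (Chen & Gupta, 1997) and Bayesian credible sets (Cappello & Padilla, 2025). In applications the mean drifts and may jump. Gao et al. (2019) therefore apply a likelihood-ratio test to smoothing-spline residuals, and Anonymous (2027), our starting point, adds one mean jump. Both aim to show that one statistic, designed for one variance change, keeps its known-mean behavior. We ask when this can be arranged for all procedures at once.

The effect of the mean on variance inference has mostly been studied one task at a time. For estimating a variance function, Wang et al. (2008) showed that an $s$-Hölder mean adds $n^{-4s}$ to the minimax squared error. Kotekal & Kundu (2023) found the same term in heteroscedasticity testing, including for arbitrary variance profiles. These results suggest that $s>1/4$ makes the mean harmless.

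At the level of experiments, Carter (2007) separated the information on the mean from that on the variance, for $s>3/4$ and a differentiable variance function. His approximation also retains the information on the mean, which we do not seek. Axelrod et al. (2022) studied the related problem of enlarging a sample in total variation, and showed that a fraction of order $K^{-1/2}$ can be added in regular $K$-parameter product models. None of these works gives a reduction to the known-mean experiment under variance changes at unknown locations.

Our contributions are as follows.

1. On the methodological side, we construct two detrending algorithms. The first adds an artificial random trend and filters it out. The second corrects the magnitudes of the residuals using their signs, and attains the upper branch of the boundary.
2. On the theoretical side, for Gaussian errors with variances in a known interval, we determine the phase diagram off its boundary and characterize the effect of one mean jump. For $s>1/2$ and no mean jump, we also cover smooth symmetric errors without moments.

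Section 2 gives the model, Section 3 the algorithms and Section 4 the theorems. Section 5 applies them to the likelihood-ratio test, and Section 6 concludes. The proofs are in the Appendix.

## 2 MODEL SETUP

Fix $L>0$, $A>1$, $s\in(0,1]$ and $\gamma\in[0,1]$. We observe
$$y_i=f_i+\epsilon_i,\qquad \epsilon\sim Q_v=\bigotimes_{i=1}^nN(0,v_i).\tag{1}$$
The trend belongs to
$$\mathcal H_s(L)=\{f\in\mathbb R^n:\ |f_i-f_j|\le L(|i-j|/n)^s\text{ for all }i,j\}.$$
The profile $v\in[1,A]^n$ has at most $K=\lfloor n^\gamma\rfloor$ change-points, that is, indices $j$ with $v_j\ne v_{j+1}$.

A *detrending rule* is a randomized map $\Psi:\mathbb R^n\to\mathbb R^n$. It may depend on the parameter class but not on $(f,v)$. We study the Le Cam deficiency
$$\Delta_n=\inf_\Psi\sup_{f,v}\mathrm{TV}\big(\mathcal L(\Psi(y)),Q_v\big).\tag{2}$$
If $\Delta_n\to0$, any test, segmentation or confidence set computed from $\Psi(y)$ has the law it would have on the true errors, up to a uniform $o(1)$.

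Throughout, $M=\lceil n^{2s/(2s+1)}\rceil$, so that $(M/n)^s\asymp M^{-1/2}$. Positive constants $c,C$ depend only on the fixed parameters, and $n$ is large. *Randomizing signs* means multiplying the coordinates by independent uniform signs. We write $\operatorname{sym}P$ for the resulting law.

## 3 METHOD

Randomizing signs reduces the Kullback–Leibler cost of a residual mean $b$ from order $b^2$ to order $b^4$. Ordinary residuals have $b^2\asymp1/M$. Their total cost is then of order $n/M^2$, which vanishes only for $s>1/2$. The algorithms below go further.

Both use two standard tools. The first is an online *forecaster* of variances, with values in $[1,A]$, given in Lemma A.3. The second is random rounding, as used for reproducibility by Impagliazzo et al. (2022). Let $[x]_u$ be the point of $u(\mathbb Z+U)$ nearest to $x$, where $U$ is an independent uniform variable on $[0,1]$. With a common $U$,
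$$P([x]_u\ne[x']_u)\le|x-x'|/u.\tag{3}$$
A rounded estimate therefore usually equals its rounded target, which is independent of the data.

### 3.1 FILTERING WITH AN ARTIFICIAL TREND

A linear smoothing spline is a Bayes estimate under a random-walk prior (Wahba, 1978). We make that prior nearly correct by adding a simulated random walk. We then compute recursive residuals (Brown et al., 1975) with a Kalman filter whose variances are learned online.

**Algorithm 1: Detrending by filtering**

**Input:** $y$ and $m=\lceil n^\alpha\rceil$, where $\gamma/2<\alpha<\min\{1-1/(4s),\,2s/(2s+1)\}$.

**Step 1:** Set $Y_i=y_i+W_i$, where $W$ is an independent centered Gaussian random walk with $\operatorname{Var}W_1=1/m$ and step variance $m^{-2}$. Set $\hat f_1=[m^{-1}\sum_{i\le m}y_i]_{m^{-1/3}}$ and $\hat p_1=1/m$.

**Step 2:** For $i=1,\dots,n$, let $w_i$ be the forecast from $X_1,\dots,X_{i-1}$, and compute
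$$\hat g_i=\frac{\hat p_i}{\hat p_i+w_i},\qquad X_i=\sqrt{1-\hat g_i}\,(Y_i-\hat f_i),$$
$$\hat f_{i+1}=\hat f_i+\hat g_i(Y_i-\hat f_i),\qquad \hat p_{i+1}=(1-\hat g_i)\hat p_i+m^{-2}.$$

**Output:** $X$ with randomized signs.

### 3.2 CORRECTING MAGNITUDES BY SIGNS

A residual with mean $b_i$ has second moment $v_i+b_i^2$. We estimate $b_i^2$ from the signs of the residuals and rescale accordingly. The estimate is much noisier than its target. Once the signs are discarded, however, this noise affects the output only at second order.

To control products of coarse and fine components of $b$, we use the combination formula of Smolyak (1963). Hyperbolic truncations of U-statistics also appear in Robins et al. (2008).

**Algorithm 2: Detrending by sign correction**

**Input:** $y$ and $\alpha\in(1/3,\,1-1/(4s))$, where $3/8<s\le1/2$.

**Step 1: Residuals.** For $i\le M$, set $r_i=y_i-[M^{-1}\sum_{j\le M}y_j]_{M^{-1/3}}$. Cut the other indices into blocks of length $N$, the largest power of two not exceeding $M/\log^3n$. In each block, form $r_i$ by subtracting the mean of the $M$ observations preceding the block. For $i\le M$, and in an incomplete last block, set $X_i=r_i$.

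**Step 2: Batches.** Number the positions of each complete block $1,\dots,N$. Its first batch is $\{N\}$, with $w_N=1$. For $h=N/2,N/4,\dots,1$, the next batch consists of the odd multiples of $h$. Run the forecaster along $r_{2h},r_{4h},\dots,r_N$, and for $i$ in the batch let $w_i$ be its forecast for position $i+h$.

**Step 3: Correction.** Relabel a batch as $1,\dots,k$, with $k=2^J$. Let $m$ be the smallest power of two with $m\ge(kn/N)^\alpha$, and write $m^2=2^a$. Let $C_j(i)$ be the dyadic cell of length $2^j$ containing $i$. For $0\le j,j'\le J$, define
$$Z_i=\sqrt{\pi w_i/2}\,\operatorname{sign}(r_i),\qquad U_i^{jj'}=2^{-j-j'}\sum_{p\in C_j(i),\ q\in C_{j'}(i),\ p\ne q}Z_pZ_q,$$
$$T_i=\sum_{j+j'=a}U_i^{jj'}-\sum_{j+j'=a+1}U_i^{jj'}.$$
Empty sums are zero. Let $\bar T_i$ be $T_i$ clipped to $[-\lambda,\lambda]$, where $\lambda=\log^4n/m$. Set $X_i=|r_i|\exp\{-\bar T_i/(2w_i)\}$.

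**Output:** $X$ with randomized signs.

## 4 THEORETICAL RESULTS

Define
$$\gamma^*(s)=\begin{cases}0,&0<s\le1/4,\\ 2-\dfrac1{2s},&1/4<s\le3/8,\\ \dfrac{4s}{2s+1},&3/8<s\le1.\end{cases}$$

**Theorem 4.1** (Phase Boundary). *Consider model (1).*

*(i) If $\gamma<\gamma^*(s)$, then $\Delta_n\le Cn^{-c}$. Algorithm 1 achieves this when $\gamma<2-1/(2s)$, and Algorithm 2 does so in the remaining cases.*

*(ii) If $\gamma>\gamma^*(s)$ and $s\ne3/8$, then $\Delta_n\to1$.*

For $s>1/2$ we have $\gamma^*(s)>1$, so part (i) covers all $v\in[1,A]^n$. The failure in part (ii) is a loss of information about $v$ itself. The proof gives a prior and a confidence set for $v$ that covers with probability tending to one when the trend is known. Every equally small set computed from $y$ covers with probability tending to zero.

The following heuristic explains the jump. With $K$ variance parameters, losing a fraction of the information matters once that fraction exceeds $K^{-1/2}$. There are two losses.

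- Uncertainty about the trend costs a fraction $1/M$. This gives $K\ll M^2$, the upper branch.
- On scales beyond $m=n^{1-1/(4s)}$, the trend can imitate variance. This costs a larger fraction $1/m$, but only on $n/m$ local averages. It gives $\min(K,n/m)\ll m^2$.

The second constraint disappears when $n/m\ll m^2$, that is, when $s>3/8$.

We next add a mean jump:
$$y_i=f_i+\kappa\mathbb I(i>\tau)+\epsilon_i,\qquad n/4\le\tau\le3n/4.\tag{4}$$
Besides the conditions of Section 2, suppose that $\kappa_n^-\le|\kappa|\le\kappa_n^+$, that $\max v-\min v\le\rho_n$, and that every variance change-point is at distance at least $d_n$ from $\tau$. We allow $\kappa_n^-=0$, $\kappa_n^+=\infty$ and $d_n=0$, with $1/0=\infty$. Let $\Delta_n^{\rm jump}$ be the deficiency (2) over this class.

**Theorem 4.2** (One Mean Jump). *Suppose $\gamma<\gamma^*(s)$. Then $\Delta_n^{\rm jump}\to0$ if and only if*
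$$\mu_n:=\min\{\kappa_n^+,\ 1/\kappa_n^-,\ 1/d_n,\ \rho_n\}\to0.$$

Thus a jump of unrestricted size can be removed whenever $d_n\to\infty$, however slowly. For $s>1/2$, normality is not needed to remove the trend.

**Proposition 4.3** (Heavy-Tailed Errors). *Let $y=f+\epsilon$ with $f\in\mathcal H_s(L)$ and $s>1/2$. Suppose the $\epsilon_i$ are independent, with unknown symmetric densities $p_i$ satisfying*
$$p_i(b)\ge c_0,\qquad \mathrm{KL}(\operatorname{sym}p_i(\cdot-b)\,\|\,p_i)\le b^4/c_0\qquad\text{for }|b|\le c_0,$$
*where $c_0>0$ is fixed. Then a single rule satisfies $\mathrm{TV}(\mathcal L(\Psi(y)),\mathcal L(\epsilon))\le Cn^{-c}$ for all such $f$ and $(p_i)$.*

Student laws with any fixed degrees of freedom and scales in a compact subset of $(0,\infty)$ qualify. Indeed, for $|b|\le1$, Taylor's formula bounds the chi-square divergence by $b^4\int\sup_{|t|\le1}p_i''(x+t)^2/p_i(x)\,dx$.

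## 5 APPLICATION

Consider the Gaussian model of Anonymous (2027), with bounded Sobolev seminorms, variances in $[1,A]$ and the mean jump in the middle half of the sample. It is a case of (4) with $s=1/2$ and $\gamma=0$. Suppose the variance change, if present, is at distance at least $d_n\to\infty$ from the mean jump.

Compute that paper's variance likelihood-ratio statistic from $\Psi(y)$. The statistic is scale invariant, so its known-mean null quantile can be obtained from standard normal samples of size $n$. By Theorem 4.2, the resulting test has its nominal level and its known-mean power, up to a uniform $o(1)$. The location and variance estimates also have their known-mean joint law up to $o(1)$. No Gumbel approximation is needed.

Table 3 of that paper reports a null rejection rate of $0.436$ at nominal level $0.05$ under $t_5$ errors. In the setting of Proposition 4.3, permutation calibration on $\Psi(y)$ has level at most the nominal level plus $Cn^{-c}$ whenever the errors are identically distributed.

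## 6 CONCLUSION AND DISCUSSION

For Gaussian errors, known-mean variance inference transfers to a Hölder trend below the curve $\gamma^*$, and it cannot transfer in full above it. In particular, $s>1/4$ is not enough when changes are frequent.

The results have limitations. The rules use the class parameters, and we make no claim about their finite-sample performance. The errors are independent. The boundary itself, including the segment $s=3/8$, $2/3\le\gamma\le6/7$, is not settled.

## A PROOFS OF THE MAIN THEOREMS

### A.1 TECHNICAL LEMMAS

We state five lemmas and then prove them in order. Let $\psi(v)=P(|N(0,v)|\le1)$, which is bi-Lipschitz on $[1,A]$.

**Lemma A.1.** *If $v\ge1$ and $w/v\in[1/2,2]$, then*
$$\mathrm{KL}(\operatorname{sym}N(b,w)\,\|\,N(0,v))\le C\{b^4+(w/v-1)^2\}.$$

**Lemma A.2.** *Let $X=(X_j)$ be random vectors adapted to $(\mathcal G_j)$, and let $\nu_j=\operatorname{sym}\mathcal L(X_j\mid\mathcal G_{j-1})$. For fixed sign-invariant laws $Q_j$ and events $E_j\in\mathcal G_{j-1}$,*
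$$\mathrm{TV}\Big(\operatorname{sym}\mathcal L(X),\bigotimes_jQ_j\Big)\le P\Big(\bigcup_jE_j^c\Big)+\Big\{\sum_jE\big[\mathbb I_{E_j}\mathrm{KL}(\nu_j\|Q_j)\big]\Big\}^{1/2}.$$

**Lemma A.3.** *There are forecasts $w_i=w_i(X_1,\dots,X_{i-1})\in[1,A]$ with the following property. Let $X_1,\dots,X_k$ be real and adapted, with $k\le n$, and put $\pi_i=P(|X_i|\le1\mid\mathcal G_{i-1})$. For every $v\in[1,A]^k$ with $K'$ changes,*
$$E\|w-v\|^2\le C\Big\{(K'+1)\log n+E\sum_i(\pi_i-\psi(v_i))^2\Big\}.$$

**Lemma A.4.** *Let $r_i\sim N(b_i,v_i)$, $i\le k$, be independent, with $v_i\in[1,A]$ and $|b_i|\le B$. Let $t\in[-\lambda,\lambda]^k$ be any function of their signs, and set $e_i=b_i^2/(2v_i)-t_i$. Suppose $B^2\le\lambda$ and $k(B+\lambda)^2$ is sufficiently small. Then the law $P$ of $(|r_i|\exp(-t_i))_{i\le k}$ satisfies*
$$\chi^2(\operatorname{sym}P\,\|\,Q_v)\le C\big\{\|Ee\|^2+\|\operatorname{Cov}t\|_F^2+k\lambda^3+B^3\big\}.$$

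For a finitely valued random $v$ and an observation $x$, the information density is $\log\{P(v\mid x)/P(v)\}$. The last lemma adapts the converse of Verdú & Han (1994).

**Lemma A.5.** *Put a finitely supported prior on the parameters of (1), and let $\iota$ be the information density of $(v,\epsilon)$. Suppose the law of $(v,y')$ is within $o(1)$ of that of $(v,y)$ in total variation, and let $\iota'$ be its information density. If there are numbers $a_n$ and $c_n\to\infty$ with $P(\iota>a_n+c_n)\to1$ and $P(\iota'\le a_n)\to1$, then $\Delta_n\to1$.*

*Proof of Lemma A.1.* Rescale to $v=1$. Direct integration gives $1+\chi^2(\operatorname{sym}N(b,w)\|N(0,w))=\cosh(b^2/w)$. The corresponding KL divergence is thus at most $b^4/(2w^2)$. Changing the reference law to $N(0,1)$ adds $\frac12(w-1-\log w)+\frac12b^2(1-1/w)$. □

*Proof of Lemma A.2.* On $E_j^c$, replace $X_j$ by an independent draw from $Q_j$. This costs the first term. Add these draws and the random signs to the filtration as they are used, and apply the chain rule for KL divergence. By convexity, conditioning on the whole past instead of the past outputs can only increase each expected term. Pinsker's inequality finishes the proof. □

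*Proof of Lemma A.3.* We use the fixed-share construction of Herbster & Warmuth (1998). Take $n$ equally spaced points spanning $\psi([1,A])$. Define a prior on sequences $\theta$ by drawing $\theta_1$ uniformly from this grid and redrawing with probability $1/n$ at each step. Let $I_i=\mathbb I(|X_i|\le1)$. Let $\hat\theta_i$ be the mean of $\theta_i$ under the prior reweighted by $\exp\{-\frac12\sum_{j<i}(\theta_j-I_j)^2\}$.

The function $x\mapsto\exp\{-(x-I_i)^2/2\}$ is concave on $[0,1]$. Jensen's inequality and telescoping give, as in Cesa-Bianchi & Lugosi (2006, Chapter 3),
$$\sum_i(\hat\theta_i-I_i)^2\le\sum_i(\theta_i-I_i)^2+2\log\{1/\mathrm{prior}(\theta)\}.$$
The grid approximation of $(\psi(v_i))$ has prior mass at least $e^{-1}n^{-2K'-1}$. Take expectations, subtract $E\sum\pi_i(1-\pi_i)$ from both sides, and set $w_i=\psi^{-1}(\hat\theta_i)$. □

*Proof of Lemma A.4.* Let $S$ be the vector of signs. In coordinate $i$, let $q_a$ be the density of $N(a,v_i)$ conditioned to be positive, and define
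$$G_i(a,t)(x)=\exp(t)\,q_a(x\exp t)/q_0(x)-1.$$
As a map into $L^2(q_0)$, $G_i$ has bounded first and second derivatives near $(0,0)$, uniformly in $v_i$. With $h_i(x)=x^2/v_i-1$, we have $\|h_i\|^2=2$, $\partial_tG_i(0,0)=-h_i$, and
$$EG_i(S_ib_i,0)=\exp\{-b_i^2/(2v_i)\}\cosh(b_ix/v_i)-1=\frac{b_i^2}{2v_i}h_i+O(B^4)$$
in $L^2(q_0)$. Hence $g_i:=G_i(S_ib_i,t_i)=g_i^0+g_i^1$, where
$$g_i^0=G_i(S_ib_i,0)-EG_i(S_ib_i,0),\qquad g_i^1=e_ih_i+R_i,$$
$$\|g_i^0\|\le CB,\qquad\|g_i^1\|\le C\lambda,\qquad\|R_i\|\le C\lambda(B+\lambda)\le C\lambda^{3/2}.$$

Given $S$, the outputs are independent. Let primes refer to an independent copy of $S$. The second-moment identity for mixtures (Ingster & Suslina, 2003) gives
$$1+\chi^2=E\prod_i(1+z_i),\qquad z_i=\langle g_i,g_i'\rangle.$$
Since $\sum|z_i|\le Ck(B+\lambda)^2\le1/2$, expanding the logarithm and the exponential yields
$$\chi^2\le E\sum_iz_i+\frac12E\sum_{i\ne j}z_iz_j+CE\Big\{\Big|\sum_iz_i\Big|^3+\Big(\sum_iz_i^2\Big)^{3/2}\Big\}.\tag{5}$$
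The first term equals $\sum\|Eg_i^1\|^2$ and is at most $C(\|Ee\|^2+k\lambda^3)$.

Write $z_i=z_i^0+z_i^1$ with $z_i^0=\langle g_i^0,g_i^{0\prime}\rangle$. The sum $\sum z_i^1$ has three parts.

- Given $S'$, the sum $\sum\langle g_i^0,g_i^{1\prime}\rangle$ has independent centered terms. Its second moment is at most $CkB^2\lambda^2\le Ck\lambda^3$.
- The same bound holds with the two copies exchanged.
- The last part is $2\langle e,e'\rangle+O(k\lambda^{5/2})$, and $E\langle e,e'\rangle^2=\|Eee^\top\|_F^2$.

Using $k\lambda^2\le1$ and $\|Ee\|\le C$, we obtain
$$E\Big(\sum_iz_i^1\Big)^2\le C\{\|Ee\|^2+\|\operatorname{Cov}t\|_F^2+k\lambda^3\}.\tag{6}$$

For $i\ne j$ we have $E[g_i^0\otimes g_j^0]=0$. Therefore $Ez_i^0z_j^0=0$ and $Ez_i^0z_j^1=\|E[g_i^0\otimes g_j^1]\|^2$. Each $g_i^0$ is the standardized sign $S_i$ times a fixed function of norm at most $CB$. The standardized signs are orthonormal, so Bessel's inequality gives
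$$\sum_{i\ne j}Ez_i^0z_j^1\le CB^2\sum_jE\|g_j^1\|^2\le Ck\lambda^3.$$
Also $\sum_{i\ne j}z_i^1z_j^1\le(\sum z_i^1)^2$. With (6), this bounds the second term of (5).

Finally, the $z_i^0$ are independent, centered and $O(B^2)$, so $E|\sum z_i^0|^3\le C(kB^4)^{3/2}\le CB^3$. The sum $\sum z_i^1$ is bounded, so (6) controls its third absolute moment. Moreover,
$$\Big(\sum z_i^2\Big)^{3/2}\le C(kB^4+k\lambda^4)^{3/2}\le C(B^3+k\lambda^3).$$
This bounds the last term of (5). □

*Proof of Lemma A.5.* For every $x$, the set $\mathcal C(x)=\{v:\iota(v,x)>a_n+c_n\}$ has prior mass at most $\exp(-a_n-c_n)$. On $\{\iota'\le a_n\}$, the law of $(v,y')$ is at most $\exp(a_n)$ times the product of its marginals. Hence, for every $\Psi$,
$$P\{v\in\mathcal C(\Psi(y))\}\le o(1)+P(\iota'>a_n)+\exp(-c_n)\to0.$$
On the other hand, $P\{v\in\mathcal C(\epsilon)\}\to1$. □

### A.2 PROOF OF THEOREM 4.1

The proof has four parts: an upper and a lower bound for each branch.

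**I. Algorithm 1 succeeds when $\gamma<2-1/(2s)$.** This includes every $\gamma\le1$ when $s>1/2$.

The initial average estimates $f_1$ with mean absolute error $O(m^{-1/2})$. By (3), we may replace $\hat f_1$ by $[f_1]_{m^{-1/3}}$ at a cost $O(m^{-1/6})$ in total variation. Let $\mathcal G_i$ be generated by the rounding variable and $Y_1,\dots,Y_i$.

The Kalman filter that knows $(f,v)$ gives $W_i\mid\mathcal G_{i-1}\sim N(\bar W_i,p_i)$, where $\bar W_1=0$, $p_1=1/m$, and
$$g_i=\frac{p_i}{p_i+v_i},\qquad \bar W_{i+1}=\bar W_i+g_i\eta_i,\qquad p_{i+1}=(1-g_i)p_i+m^{-2}.$$
The innovation $\eta_i=Y_i-f_i-\bar W_i$ is $N(0,v_i+p_i)$ and independent of $\mathcal G_{i-1}$.

The map $(p,v)\mapsto pv/(p+v)+m^{-2}$ is increasing in both arguments. For $v\in[1,A]$ it sends $[1/m,2A/m]$ into itself. Thus $g_i,\hat g_i\in[1/(2Am),2A/m]$. The partial derivatives of the map are $(1-g)^2$ and $g^2$. With $q=1-1/(2Am)$, it follows that
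$$|\hat p_{i+1}-p_{i+1}|\le q|\hat p_i-p_i|+Cm^{-2}|w_i-v_i|.$$
Young's convolution inequality gives $\|\hat p-p\|\le C\|w-v\|/m$. Consequently $\delta_i=g_i-\hat g_i$ satisfies
$$\|\delta\|^2\le C\|w-v\|^2/m^2.\tag{7}$$

Put $b_i=f_i+\bar W_i-\hat f_i$. Given $\mathcal G_{i-1}$, $X_i$ is normal with mean $\sqrt{1-\hat g_i}\,b_i$ and variance $v_i(1-\hat g_i)/(1-g_i)$. Let $\mathcal K$ be the sum of the expected divergences in Lemma A.2, with no excluded events. Lemma A.1 gives
$$\mathcal K\le CE\sum_i(b_i^4+\delta_i^2).$$

We have $b_{i+1}=(1-\hat g_i)b_i+(f_{i+1}-f_i)+\delta_i\eta_i$. Split $b_i=b_i'+b_i''$, where $b_1''=0$ and $b_{i+1}''=(1-\hat g_i)b_i''+\delta_i\eta_i$.

Then $f_i-b_i'$ is a convex combination of $\hat f_1$, with weight at most $q^{i-1}$, and of the $f_j$ for $j<i$, with weights at most $Cq^{i-1-j}/m$. Hence $|b_i'|\le C(m/n)^s+q^{i-1}m^{-1/3}$, and
$$\sum_i(b_i')^4\le C\{n(m/n)^{4s}+m^{-1/3}\}.$$

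For $b''$, the coefficients are $\mathcal G_{i-1}$-measurable, so
$$E[(b_{i+1}'')^4\mid\mathcal G_{i-1}]\le q(b_i'')^4+C(b_i'')^2\delta_i^2+C\delta_i^4\le\Big(1-\frac1{4Am}\Big)(b_i'')^4+Cm\delta_i^4.$$
Summing and using $|\delta_i|\le2A/m$ gives $E\sum(b_i'')^4\le CE\|\delta\|^2$. In particular, $\mathcal K$ is finite.

By Pinsker's inequality, $E\sum(\pi_i-\psi(v_i))^2\le\mathcal K$. Combining Lemma A.3 with (7), we find
$$\mathcal K\le C\Big\{\frac{K\log n+\mathcal K}{m^2}+n(m/n)^{4s}+m^{-1/3}\Big\}.$$
The term $C\mathcal K/m^2$ can be absorbed on the left. The other terms are polynomially small by the choice of $\alpha$, and Lemma A.2 applies.

**II. Algorithm 2 succeeds when $3/8<s\le1/2$ and $\gamma<4s/(2s+1)$.** In this part, $\lesssim$ hides constants and fixed powers of $\log n$.

By (3), replacing the rounded initial average by $[f_1]_{M^{-1/3}}$ costs $O(M^{-1/6})$ in total variation. The first $M$ outputs then contribute $O(M^{-1/3})$ to the divergence, by Lemma A.1.

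Put $B=M^{-1/2}\log n$. In a later block, let $b_i$ be $f_i$ minus the subtracted average. The event that $\max|b_i|\le B$ in the block is determined by earlier observations and has probability at least $1-n^{-10}$. We use these events in Lemma A.2, revealing the raw data block by block and batch by batch. The incomplete last block contributes at most $CNB^4\lesssim M^{-1}$.

Fix a batch and condition on its past. Then $b$ and $w$ are fixed, and the $r_i\sim N(b_i,v_i)$ are independent. In the batch's own labels,
$$|b_i|\le B,\qquad|b_i-b_{i'}|\le B(|i-i'|/k)^s.$$
Set $n_k=kn/N$, so that $m\asymp n_k^\alpha$. Since $N\le\sqrt n$, we have $\sqrt n\le n_k\le n$ and $k\le\sqrt{n_k}$. Thus $k\le m^2$ and $k\lambda^2\to0$. Also $kB^2\le1/\log n$, and $B^2\le1/m$ because $\alpha<1-1/(4s)\le2s/(2s+1)$. Lemma A.4 therefore applies with $t_i=\bar T_i/(2w_i)$.

*Clipping.* The $Z_i$ are independent and bounded, with
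$$\beta_i:=EZ_i=b_i\sqrt{w_i/v_i}+O(B^3).$$
By Hoeffding's inequality, with probability at least $1-n^{-10}$, their average over every dyadic cell of length $\ell$ is at most $C\ell^{-1/2}\log n$ in absolute value. The diagonal omitted from each $U_i^{jj'}$ in $T_i$ is $O(1/m)$. On this event, $|T_i|\le C\log^3n/m\le\lambda$. Since always $|T_i|\le C\log n$, clipping changes each mean and covariance by $O(n^{-9})$, which is negligible below.

*Bias.* Let $P_j$ average over dyadic cells of length $2^j$. Put $P_{J+1}=0$ and $D_j=P_j-P_{j+1}$. With coordinatewise products, define
$$\mathcal T(b)=\sum_{j+j'=a}(P_jb)(P_{j'}b)-\sum_{j+j'=a+1}(P_jb)(P_{j'}b).$$
Substitute $P_j=\sum_{l\ge j}D_l$. Since $a\ge J$, the coefficient of $(D_lb)(D_{l'}b)$ is
$$(l+l'-a+1)_+-(l+l'-a)_+=\mathbb I(l+l'\ge a).$$
As $b=\sum_lD_lb$ and $\|D_lb\|_\infty\le CB(2^l/k)^s$, we get
$$\|\mathcal T(b)-b^2\|_\infty\lesssim B^2(m/k)^{2s}.$$
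The omitted diagonals give $\|ET-\mathcal T(\beta)\|_\infty\lesssim B^2/m$. Averaging contracts both the Euclidean and the maximum norm, so
$$\|\mathcal T(\beta)-\mathcal T(b)\|\lesssim B\|\beta-b\|\lesssim B^2\|w-v\|+\sqrt k\,B^4.$$
Together with $|1/w_i-1/v_i|\le|w_i-v_i|$, these bounds give
$$\|Ee\|^2\lesssim B^4\|w-v\|^2+kB^4(m/k)^{4s}+k/m^3+B^3.\tag{8}$$

*Covariance.* Consider one term $U^{jj'}$ of $T$, with cell lengths $\ell\le\Lambda$ and $\ell\Lambda\ge m^2$. Expand it in the centered variables $Z_p-\beta_p$. Its linear and quadratic parts are uncorrelated.

In the quadratic part, a pair has coefficient at most $2/(\ell\Lambda)$. It occurs only if it lies in the large cell and meets the small cell. In the linear part, the coefficients are $O(B/\ell)$ on the small cell and $O(B/\Lambda)$ on the rest of the large cell. Two different small cells share at most $\ell^2$ pairs. Since $B^2\le1/\Lambda$,
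$$|\operatorname{Cov}(U_i^{jj'},U_{i'}^{jj'})|\le\begin{cases}C/(\ell\Lambda),&i,i'\text{ share a small cell},\\ C/\Lambda^2,&i,i'\text{ share only a large cell},\\0,&\text{otherwise.}\end{cases}$$
Hence $\|\operatorname{Cov}U^{jj'}\|_F^2\le Ck/(\ell\Lambda^2)\le Ck/m^3$.

The covariance of a sum of $R$ vectors is at most $R$ times the sum of their covariances, in the positive semidefinite order. Here $R=O(\log n)$, so
$$\|\operatorname{Cov}t\|_F^2\lesssim k/m^3.\tag{9}$$
By Lemma A.4 and (9), the conditional KL divergence of the batch is $\lesssim$ the right side of (8).

*Summation.* Suppose a block contains $K'$ variance changes, and condition on the earlier blocks. The residuals fed to the forecaster have $\pi_i=\psi(v_i)+O(B^2)$. In each batch, $v_i\ne v_{i+h}$ for at most $K'$ positions. Lemma A.3 gives $E\|w-v\|^2\le C(K'+1)\log n$ for every batch of the block.

There are at most $n/N$ complete blocks, each with $O(\log n)$ batches, and $B^4\lesssim(N/n)^{4s}$. Their total expected divergence is therefore
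$$\lesssim\frac{K+n/M}{M^2}+\max_k\Big\{n_k^{1-4s(1-\alpha)}+n_k^{1-3\alpha}\Big\}+\frac n{M^{5/2}}.$$
The first term is polynomially small because $\gamma<4s/(2s+1)$ and $s>1/4$. The second is so because $1/3<\alpha<1-1/(4s)$ and $n_k\ge\sqrt n$. The third is so because $s>1/3$. Lemma A.2 proves (i).

In the lower bounds, the trend consists of bumps $\pm\beta\sin(\pi i/m)$ on disjoint blocks of length $m$, and is zero elsewhere. Such a trend belongs to $\mathcal H_s(L)$ if $\pi\beta\le L(m/n)^s$. On unused indices we take $v_i=1$.

**III. Failure when $\gamma>4s/(2s+1)$.**

Use the first $D=\lfloor K/M\rfloor$ blocks of length $M$. On them, let the $v_i$ be independent and uniform on $\{1,A\}$. Give block $j$ the trend $\zeta_ja_i$, where $a_i=cM^{-1/2}\sin(\pi i/M)$ and the $\zeta_j$ are independent uniform signs.

Take $y'=y$ in Lemma A.5. The density $\iota$ is a sum of $DM$ i.i.d. variables with finite variance, so $\iota=E\iota+O_P(\sqrt{DM})$. Bayes' formula gives
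$$\iota-\iota'=\sum_{j=1}^DV_j,\qquad V_j=\log\frac{P(\zeta_j\mid v,y)}{P(\zeta_j\mid y)}.$$
The $V_j$ are i.i.d., and $E\exp(-V_j/2)$ is the expected Hellinger affinity of the two posteriors of $\zeta_j$.

Let $\bar q$ be the density of $\frac12N(0,1)+\frac12N(0,A)$. Its score $u=-\bar q'/\bar q$ is odd and Lipschitz. Since $\sum a_i^2$ is constant, the two posterior log-odds are
$$2\sum_ia_i\epsilon_i/v_i+O(1)\qquad\text{and}\qquad2\sum_ia_iu(\epsilon_i)+O(1),$$
with deterministically bounded remainders. Both are tight. The variable $\epsilon_i/v_i-u(\epsilon_i)$ is centered and nondegenerate, so the difference of the two sums has a nondegenerate normal limit.

Thus, with probability bounded away from zero, both log-odds lie in a fixed compact interval and differ by at least one. It follows that $E\exp(-V_j/2)\le1-c_1$ for a constant $c_1>0$. Markov's inequality gives
$$P(\iota-\iota'\le c_1D)\le\exp(-c_1D/2).$$
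Since $K/M^2\to\infty$, we have $\sqrt{DM}=o(D)$. Lemma A.5 applies with $a_n=E\iota-2c_1D/3$ and $c_n=c_1D/3$.

**IV. Failure when $s<3/8$ and $\gamma>\gamma^*(s)$.**

By monotonicity in $\gamma$, assume $\gamma<2/3$. Choose $0<\alpha<\gamma/2$ so close to $\gamma/2$ that
$$\frac{\gamma-1}2-\alpha<2s(\alpha-1),\qquad2\gamma-1-\alpha<0.\tag{10}$$
At $\alpha=\gamma/2$ these read $\gamma>2-1/(2s)$ and $\gamma<2/3$, so the choice is possible. Put
$$m=\lceil n^\alpha\rceil,\qquad D=\lfloor n/(Km)\rfloor\to\infty,\qquad N=Dm,\qquad\theta=N^{-1/2}.$$

Use $K$ consecutive cells of length $N$. Independently for each cell, draw a uniform bit $\omega$ and use the variance $1+\theta\omega$. Let $\varphi_1,\dots,\varphi_D$ be the unit-norm sine bumps on the $D$ blocks of the cell. If $\omega=1$, the trend is zero. If $\omega=0$, it is $\sqrt\theta\sum_l\zeta_l\varphi_l$, with independent uniform signs. The amplitude is $\sqrt{2\theta/m}$, so the first condition in (10) gives $f\in\mathcal H_s(L)$.

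We now match moments, as in Wang et al. (2008). The first three moments of a uniform sign are those of $N(0,1)$. Mehler's formula, with orthonormal Hermite polynomials $H_j$, gives
$$\chi^2\big(\operatorname{sym}N(\sqrt\theta,1)\,\|\,N(0,1+\theta)\big)=\sum_{j\ge4}\Big(\frac\theta{1+\theta}\Big)^j\{EH_j(\zeta_1)\}^2\le C\theta^4,$$
because $\sup_j|H_j(1)|<\infty$.

Define $y'$ by replacing every coordinate along a bump by an independent $N(0,1+\theta)$ variable. The second condition in (10) gives $KD\theta^4\to0$. So $(v,y')$ is within $o(1)$ of $(v,y)$ in total variation. In $y'$, only $N-D$ coordinates of each cell carry information on $\omega$.

Let $\mathcal I_k$ be the mutual information between $\omega$ and $k$ conditionally independent $N(0,1+\theta\omega)$ variables. The information density of a uniform bit is at most $\log2$, and is below $-x$ with probability at most $\exp(-x)$. Its variance is therefore bounded, and
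$$\iota=K\mathcal I_N+O_P(\sqrt K),\qquad\iota'=K\mathcal I_{N-D}+O_P(\sqrt K).$$

Let $p$ be the posterior probability of $\omega=1$ after $k-1<N$ observations. The chain rule and Pinsker's inequality give
$$\mathcal I_k-\mathcal I_{k-1}\ge2E[p(1-p)]\,\mathrm{TV}\big(N(0,1),N(0,1+\theta)\big)^2\ge c\theta^2E[p(1-p)].$$
The two normal laws have Hellinger affinity at least $1-C\theta^2$. Hence $E\sqrt{p(1-p)}\ge\frac12(1-C\theta^2)^N\ge c$.

It follows that $K(\mathcal I_N-\mathcal I_{N-D})\ge cK/m$. This dominates $\sqrt K$ because $\alpha<\gamma/2$. Lemma A.5 completes the proof of (ii). □

### A.3 PROOF OF THEOREM 4.2

**I. Preliminary estimates.** Define the moving sums
$$H_k=\frac1M\Big(\sum_{k<i\le k+M}y_i-\sum_{k-M<i\le k}y_i\Big),\qquad n/4\le k\le3n/4.$$
Let $\hat\tau$ maximize $|H_k|$, and put $\hat\kappa=H_{\hat\tau}$ and $u=M^{-1/2}\log n$. Uniformly in $k$ and the parameters,
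$$H_k=\kappa(1-|k-\tau|/M)_++o_P(u).$$
Thus $\hat\kappa-\kappa=o_P(u)$.

Suppose $\kappa\ge u/2$; negative jumps are symmetric. With probability tending to one, $|\hat\tau-\tau|<M$ and $H_{\hat\tau}\ge H_\tau$. For $j\le M$,
$$M(H_{\tau\pm j}-H_\tau)\le-\kappa j/2+V_j^\pm,$$
where $V^\pm$ have independent centered increments of variance at most $6A$. Kolmogorov's maximal inequality on dyadic ranges of $j$ gives
$$P(|\hat\tau-\tau|\ge x)\le C/(\kappa^2x)+o(1),\qquad x\ge1,\quad|\kappa|\ge u/2.\tag{11}$$

**II. Sufficiency.** Suppose $\mu_n\to0$. Theorem 4.1 applies uniformly to jump-free segments of length at least $n/5$, after a slight increase of $\gamma$ if $\gamma<1$. When $\mu_n=1/\kappa_n^-$, (11) gives $\hat\tau=\tau$ with probability tending to one, and we detrend the two sides separately.

Otherwise put $t=\mu_n^{1/5}+1/\log n$ and $\tilde\kappa=[\hat\kappa]_u$. If $|\tilde\kappa|>u$, also put
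$$\ell=\frac1{t\min(|\tilde\kappa|,t)^2}\le M,\qquad\tilde\tau=[\hat\tau]_\ell,\qquad I=\{i:|i-\tilde\tau|\le\ell\}.$$
By (3), we may replace $\tilde\kappa$ by $[\kappa]_u$ at a cost $o(1)$. Then $|\tilde\kappa|>u$ implies $|\tilde\kappa|/2\le|\kappa|\le2|\tilde\kappa|$ and $\kappa^2\ell\ge1/(4t)\to\infty$. By (11) and (3), we may also replace $\tilde\tau$ by $[\tau]_\ell$. After conditioning on the rounding variables, the set $I$ and the choice among the following cases are deterministic.

*Case 1: $|\tilde\kappa|\le u$.* Choose $s'<s$ with $\gamma<\gamma^*(s')$, which is possible by left continuity. Apply the rule for $\mathcal H_{s'}(L+1)$. To analyze it, replace the jump by a linear ramp of length $\lceil M/\log^3n\rceil$. The squared Euclidean change of the mean is $O(1/\log n)$, so the law of $y$ changes by $o(1)$. The ramp has $s'$-Hölder constant $o(1)$, so Theorem 4.1 applies.

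In the other two cases, detrend the segments on either side of $I$ separately. Neither contains the jump. It remains to produce outputs on $I$.

*Case 2: $u<|\tilde\kappa|\le t$.* On $I$, subtract the average of the $M$ observations preceding $I$ and randomize signs. Given the data outside $I$, Lemma A.1 bounds the expected divergence by
$$C\ell(\kappa^4+M^{-2})\le C(t+1/M)\to0.$$

*Case 3: $|\tilde\kappa|>t$.* This cannot occur if $\mu_n=\kappa_n^+$. Hence either $d_n\ge t^{-5}$ or $\rho_n\le t^5$. Here $\ell=t^{-3}$. In both situations, $v$ varies by at most $t^5$ over $I$ and the next $\lceil t^{-4}\rceil$ indices.

Let $\hat v$ be the mean square of the outputs at those next indices, clipped to $[1,A]$. Fill $I$ with independent $N(0,\hat v)$ draws. At a cost $o(1)$, we may suppose that the outputs outside $I$ have exactly their target law. The expected conditional divergence is then at most $Ct^{-3}(t^4+t^{10})\to0$.

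**III. Necessity.** Suppose $\mu_n\ge c_0$ along a subsequence, where $0<c_0<\min(1,A-1)$. Then some $\kappa\in[c_0,1/c_0]$ is admissible. Put $d=\lceil1/c_0\rceil$, $k=\lfloor n/2\rfloor$ and $f=0$.

Let the variance change from $1$ to $1+c_0$ at either $k-1$ or $k$. Let $\tau$ be either $k+d$ or $k-1-d$. All four combinations are admissible. The two profiles differ only at index $k$, where the mean is $a=0$ or $a=\kappa$, according to $\tau$.

Let $h$ be the density of $N(0,1)$ minus that of $N(0,1+c_0)$, and let $E=\{h>0\}$, a bounded interval. Take a rule with worst-case error $\Delta$, and set $\chi(y)=P(\Psi(y)_k\in E\mid y)$. Let $p_a$ be the density of the coordinates other than $k$. Comparing the two profiles gives
$$\int\chi(y)\,h(y_k-a)\,p_a(y_{-k})\,dy\ge\int_Eh-2\Delta.$$
Equivalently,
$$\int|\chi(y)-\mathbb I_E(y_k-a)|\,|h(y_k-a)|\,p_a(y_{-k})\,dy\le2\Delta.$$
Adding these inequalities for $a=0$ and $a=\kappa$, we obtain
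$$4\Delta\ge\int_{E\triangle(E+\kappa)}\min\{|h(x)|,|h(x-\kappa)|\}\,dx\cdot\int\min(p_0,p_\kappa).$$
The first factor is positive and continuous on $c_0\le\kappa\le1/c_0$. The second is bounded below, since $p_0$ and $p_\kappa$ differ by a shift $\kappa$ in only $2d$ coordinates. Thus $\Delta_n^{\rm jump}$ does not tend to zero. □

### A.4 PROOF OF PROPOSITION 4.3

For $i>M$, subtract from $y_i$ a median of the preceding $M$ observations. For $i\le M$, subtract a median of $y_1,\dots,y_M$, rounded with mesh $M^{-1/3}$. Then randomize signs.

By Hoeffding's inequality, a median of $M$ errors exceeds $x\le c_0$ in absolute value with probability at most $2\exp(-2Mc_0^2x^2)$. The trend varies by $O(M^{-1/2})$ over each window. By (3), replacing the rounded median by $[f_1]_{M^{-1/3}}$ costs $O(M^{-1/6})$.

Apply Lemma A.2, using for $i>M$ the event that the subtracted median is within $M^{-1/2}\log n$ of $f_i$. These events all hold with probability at least $1-n^{-1}$. The total divergence is at most $C(M^{-1/3}+nM^{-2}\log^4n)$, which is polynomially small for $s>1/2$. □
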